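# Worst-Case Optimal Constraints for Imposing Vertical Equity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donors often pursue vertical equity by prescribing a minimum share of total utility for each group. Earlier work bounds what such outcome constraints cost. We ask which constraint the donor should impose. In our model, an organization maximizes total utility over a compact, convex, and monotone utility set that only it knows. The donor observes the outcome and makes no contingent payments.

For every continuous, nondecreasing welfare function, we show that any worst-case guarantee provided by a deterministic constraint is also provided by one explicit inequality, whose price of fairness is no higher on any utility set. If the donor minimizes a sum of nonnegative deprivation costs, this inequality keeps deprivation within a factor of two of its minimum, for any number $n$ of groups. No deterministic constraint improves on two in general. In contrast, for weighted $\alpha$-fair costs with $1<\alpha<\infty$, every choice of minimum shares loses a factor of at least $n-1$ in the worst case. Finally, for every nonnegative concave welfare function, a randomized constraint secures, in expectation, a fraction of the optimal welfare arbitrarily close to one half. No mechanism without payments guarantees more across this class.

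**Keywords:** vertical equity • price of fairness • outcome constraints • delegation • resource allocation

## 1. Introduction

A donor who funds a health program usually cares about who is served. The organization running the program is often judged on how many are served. A common way to reconcile the two is a target, for instance that at least 30% of clients be adolescents. Such targets are easy to verify and require no knowledge of field operations.

Breugem and Van Wassenhove (2022) call these targets *outcome constraints*. They bound the resulting loss of total utility and show, with data from a family-planning provider, that it can be large. Their motivation is that donors set targets without knowing their consequences. Their analysis takes the targets as given, so the donor's own question remains open: what should she ask for?

A donor who knew the organization's options could simply prescribe her favorite. Without that knowledge, she runs two risks. A loose constraint lets the organization neglect groups that it could have reached cheaply. A tight constraint makes it turn away everyone else when one group proves hard to reach. It is not clear that any constraint can control both risks when there are many groups.

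We solve this design problem for an organization that maximizes total utility over a compact, convex, and monotone utility set. There are three main findings.

First, we identify the optimal deterministic constraint for every continuous, nondecreasing welfare function. It compares the welfare of the reported outcome with the welfare that the same total would have produced if ideally distributed. Among all constraints with the same worst-case guarantee, it has the lowest price of fairness on every utility set (Theorem 1).

Second, we determine how well this constraint performs. For a sum of nonnegative deprivation costs, it loses at most a factor of two against a fully informed donor (Theorem 2). For weighted $\alpha$-fairness we obtain the exact factor (Theorem 3). For $1<\alpha<\infty$, outcome constraints are optimal with two groups, but with $n$ groups the best of them lose a factor between $n-1$ and $n$ (Theorem 4).

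Third, we let the donor randomize or use a prior. For $\alpha>1$, we find the exact guarantee of constraints on shares, taken over all priorities and priors (Theorem 5). If the constraint may also refer to the total, almost half of the optimal expected welfare can be secured for *every* nonnegative concave welfare function. One half is the best such constant among all mechanisms without payments (Theorem 6).

Section 2 reviews earlier work and Section 3 introduces the model. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The appendix contains the proofs.

## 2. Related Work

The price of fairness originates with Bertsimas et al. (2011) and Caragiannis et al. (2012). Bertsimas et al. (2012) treat $\alpha$-fairness (Atkinson 1970, Mo and Walrand 2000), and Cao et al. (2023) give tight bounds for proportional and max-min fairness. Gur et al. (2021) and Breugem and Van Wassenhove (2022) study fairness imposed through constraints. These papers bound the loss of total utility under given notions of fairness. We optimize over all constraints and measure how well they serve the party imposing them.

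Our model is a delegation problem (Holmström 1984) in which the agent privately knows the feasible set. In a Bayesian model of this kind, Armstrong and Vickers (2010) show that the standard a project must meet should depend on the agent's payoff. Our optimal constraint shares this form. Kleinberg and Kleinberg (2018) obtain half of the first-best value when the options are independent draws from a known distribution, and Bechtel and Dughmi (2021) extend this approach to combinatorial choices. Theorem 6 needs neither independence nor a prior, but it does use convexity and a known objective for the agent. Galperti (2015) studies floors and caps on a delegated budget. He et al. (2026) study prior-free delegation of a one-dimensional decision.

The closest work in method is Guo and Shmaya (2023), who minimize worst-case regret over finite sets of projects with bounded payoffs. We use three ideas that appear there:

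- testing a rule against the two risks of permitting and forbidding an option, which singles out a most permissive optimal rule;
- flattening the agent's payoff so that the principal's preferences decide;
- expressing incentive compatibility as monotonicity in the feasible set.

Our setting adds many beneficiaries, free disposal, and convexity. The last two are what make multiplicative guarantees possible without bounds on payoffs. The randomly shifted geometric grid in Theorem 6 is a standard device in online search (e.g., Kao et al. 1996).

## 3. Problem Formulation and Definitions

### 3.1. Resource Allocation

There are $n\ge2$ players, representing groups of beneficiaries. An allocation $u\in\mathbb R^n_+$ has total utility $V(u)=\sum_i u_i$. If $u\neq0$, its vector of shares $u/V(u)$ lies in $\Delta=\{s\ge0:V(s)=1\}$. Inequalities between vectors are componentwise. The feasible allocations form the utility set $U$. Unless stated otherwise, we make the assumptions of Breugem and Van Wassenhove (2022).

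**Assumption 1.** *The set $U\subseteq\mathbb R^n_+$ is compact and convex. It is monotone: $0\le u'\le u\in U$ implies $u'\in U$. Each maximum achievable utility $\bar u_i=\max_{u\in U}u_i$ is positive.*

### 3.2. The Donor's Objective

The donor has a continuous, nondecreasing *welfare function* $W:\mathbb R^n_+\to\mathbb R$. We write

$$\mathrm{SYSTEM}(U)=\max_{u\in U}V(u),\qquad \mathrm{BEST}(U)=\max_{u\in U}W(u),\qquad \Psi(v)=\max_{s\in\Delta}W(vs).$$

Thus $\Psi(v)$ is the welfare of an ideal distribution of the total $v$. It does not depend on $U$.

Our leading example is weighted $\alpha$-fairness. Let $\omega\in\Delta$ be a strictly positive vector of priorities with smallest element $\mu$. For $0<\alpha<\infty$, define

$$W_\alpha(u)=\Big(\sum_i\omega_i^{\alpha}u_i^{1-\alpha}\Big)^{1/(1-\alpha)}\quad(\alpha\ne1),\qquad W_1(u)=\prod_i(u_i/\omega_i)^{\omega_i},$$

extended to the boundary by continuity. This is the $\omega$-weighted power mean of order $1-\alpha$ of the numbers $u_i/\omega_i$. Hence $W_\alpha\le V$, with equality when the shares equal $\omega$, and $\Psi(v)=v$. The vector $\omega$ gives the ideal shares, and $\alpha$ measures aversion to departures from them.

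### 3.3. Constraints and Guarantees

A *constraint* is a closed set $A\subseteq\mathbb R^n_+$ containing $0$. The donor announces $A$ without knowing $U$. The organization then chooses

$$S_A(U)\in\arg\max\{V(u):u\in U\cap A\}.$$

All results hold for every tie-breaking rule (measurable where we take expectations). The price of fairness is

$$\mathrm{POF}(U,S_A)=1-\frac{V(S_A(U))}{\mathrm{SYSTEM}(U)}.$$

A *share constraint* is a constraint that is a cone, so that compliance depends only on shares. *Outcome constraints* are the special case

$$O_f=\{u\ge0: u_i\ge f_iV(u)\text{ for all }i\},\qquad f\ge0,\quad \textstyle\sum_if_i\le1.$$

The minimum shares $f$ may differ from the ideal shares $\omega$.

Let $\ell$ be a continuous, nondecreasing function on the range of $W$ with $\ell(w)\le w$. A constraint $A$ *guarantees* $\ell$ if

$$W(S_A(U))\ge\ell(\mathrm{BEST}(U))\qquad\text{for every }U.$$

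The choice $\ell(w)=w-d$ bounds regret. For $W\ge0$ and $\ell(w)=cw$, we say that $A$ guarantees the *ratio* $c$.

A *prior* is a finitely supported distribution over utility sets. A constraint *attains* the ratio $c$ under a prior if $\mathbb E\,W(S_A(U))\ge c\,\mathbb E\,\mathrm{BEST}(U)$. A *random constraint* is drawn and announced before the organization chooses. If it yields the ratio $c$ in expectation on every $U$, then, by averaging, one of its realizations attains $c$ under any given prior.

## 4. Optimal Constraints and Their Guarantees

### 4.1. General Welfare Functions

Consider the constraint

$$A_\ell=\{u\ge0:\ W(u)\ge\ell(\Psi(V(u)))\}.\tag{1}$$

It can be checked from the outcome alone. An organization that wants to report a larger total must meet a higher welfare standard. Our first result shows that no other deterministic constraint needs to be considered.

**Theorem 1.** *Let $W$ be continuous and nondecreasing, and let $\ell$ be as in Section 3.3. The following are equivalent.*

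*(i) Some constraint guarantees $\ell$.*

*(ii) For every $b\ge0$ there is a $u\in A_\ell$ with $u\le b$ and $W(u)\ge\ell(W(b))$.*

*(iii) The constraint $A_\ell$ guarantees $\ell$ on every nonempty compact monotone set, convex or not.*

*Moreover, every constraint $A$ that guarantees $\ell$ is contained in $A_\ell$. Hence $\mathrm{POF}(U,S_{A_\ell})\le\mathrm{POF}(U,S_A)$ for every $U$.*

The last statement holds instance by instance. Once the donor has chosen an achievable guarantee, (1) is the cheapest way to obtain it, whatever the conditions in the field.

### 4.2. Deprivation Costs

In humanitarian operations, objectives are often expressed through the cost of unmet need (Holguín-Veras et al. 2013). A *deprivation cost* is a function

$$D(u)=\sum_i\varphi_i(u_i),$$

where each $\varphi_i:\mathbb R_+\to[0,\infty]$ is continuous and nonincreasing. The functions $\varphi_i$ may differ arbitrarily between players. Let $\Phi(v)=\min_{s\in\Delta}D(vs)$.

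**Theorem 2.** *For every deprivation cost $D$, the constraint*

$$A=\{u\ge0:\ D(u)\le2\,\Phi(V(u))\}\tag{2}$$

*satisfies $D(S_A(U))\le2\min_{u\in U}D(u)$ on every nonempty compact monotone set $U$, convex or not.*

The donor asks that deprivation be at most twice what it would be under an ideal distribution of the same total. She then obtains at most twice the deprivation of the best feasible allocation, although she does not know that allocation. The factor depends on neither the number of players nor their maximum achievable utilities. Constraint (2) is the case $W=1/(1+D)$ and $\ell(w)=w/(2-w)$ of (1).

### 4.3. Special Case: Weighted $\alpha$-Fairness

For $\alpha>1$, put $r=\alpha-1$ and $D_\alpha(u)=\sum_i\omega_i^\alpha u_i^{-r}$. This is a deprivation cost, and $W_\alpha=D_\alpha^{-1/r}$. A factor $\kappa$ in deprivation therefore corresponds to the welfare ratio $\kappa^{-1/r}$.

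**Theorem 3.** *Let $W=W_\alpha$.*

*(a) If $\alpha>1$, the largest ratio that any constraint guarantees is $\kappa^{-1/r}$, where*

$$\kappa=1+\frac{(1-\mu)^{\alpha}}{(1-\mu^{\alpha/r})^{r}}<2.$$

*It is guaranteed by requiring the shares $s$ to satisfy*

$$\sum_i\omega_i^\alpha s_i^{1-\alpha}\le\kappa.\tag{3}$$

*(b) If $\alpha=1$, no constraint guarantees a positive ratio.*

*(c) If $\alpha<1$, the largest guaranteed ratio is $\mu^{\alpha/(1-\alpha)}$. It is obtained by imposing no restriction.*

As $\mu\to0$ we have $\kappa\to2$, so the factor in Theorem 2 is best possible. We call (3) a *cap*, because it limits a weighted Atkinson index of inequality. For $\alpha=2$ it reads $\sum_i\omega_i^2/s_i\le2/(1+\mu)$. The cap permits the shares $\omega$, so its price of fairness never exceeds that of $O_\omega$.

For $n=2$, the shares satisfying (3) form an interval, and the cap is a pair of outcome constraints. With many players, outcome constraints fall far behind.

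**Theorem 4.** *Let $W=W_\alpha$ with $\alpha>1$, and let $\omega$ be arbitrary in (a) and (b).*

*(a) No outcome constraints guarantee a ratio above $(n-1)^{-1/r}$, even if $U$ is known to be defined by a single linear budget. The choice $f_i=\omega_i^{\alpha/r}$ guarantees $n^{-1/r}$.*

*(b) For every $\delta>0$, there is a prior under which no outcome constraints attain a ratio above $(n-1)^{-\min\{1,1/r\}}+\delta$.*

*(c) Let $\omega_i=1/n$ for all $i$. For every $f$ there is a $U$ with $\bar u_1=\dots=\bar u_n=1$ such that $W(S_{O_f}(U))\le C_\alpha n^{-1/\alpha}\,\mathrm{BEST}(U)$, where $C_\alpha$ depends only on $\alpha$.*

In terms of deprivation, the best outcome constraints lose a factor between $n-1$ and $n$, whereas the cap loses less than two. The reason is that each minimum share must leave room for its own group to be hard to reach. The organization can then use this room for nearly all groups at once. The cap grants a single allowance that the groups share. Parts (b) and (c) show that neither a prior nor equal maximum achievable utilities removes the dependence on $n$.

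### 4.4. Randomization and Prior Information

For share constraints, the value of a prior changes at $\alpha=2$. Define

$$c_\alpha=\begin{cases}1-1/\alpha,&1<\alpha\le2,\\[2pt] 2^{-1/(\alpha-1)},&\alpha\ge2.\end{cases}$$

**Theorem 5.** *Let $W=W_\alpha$ with $\alpha>1$.*

*(a) Replace $\kappa$ in (3) by $1/\xi$, with $\xi$ uniform on $(0,1)$. This random cap yields the ratio $1-1/\alpha$ in expectation on every $U$. Under every prior, some cap attains $c_\alpha$.*

*(b) For every $\delta>0$ there is a $\mu_0>0$, depending only on $\alpha$ and $\delta$, with the following property. If $\mu<\mu_0$, there is a prior under which no share constraint attains a ratio above $c_\alpha+\delta$.*

Because $c_\alpha\to0$ as $\alpha\downarrow1$, share constraints offer no positive guarantee that is common to all concave welfare functions. Such a guarantee becomes possible if the constraint also refers to the total.

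Fix $q\in(0,1)$ and $\varepsilon>0$ with $(1+\varepsilon)q<1$. Draw $\xi$ uniformly from $(0,1)$ and define the *rungs* $g_j=q^{j+\xi}$ for $j\in\mathbb Z$. For $W\ge0$, the *ladder* is

$$L=\{0\}\cup\bigcup_{j\in\mathbb Z}\Big\{u\ge0:\ g_j\le V(u)\le g_j\Big(1+\varepsilon\frac{W(u)}{1+W(u)}\Big)\Big\}.\tag{4}$$

The organization moves to the highest rung that it can reach. From there, it can increase its total only by increasing welfare. Its remaining capacity is therefore spent as the donor wishes.

**Theorem 6.** *(a) Let $0<\pi\le1/2$ and $\delta>0$, and let $q$ solve $(1-q)/\ln(1/q)=1-\pi$. There is an $\varepsilon>0$, depending only on $\pi$ and $\delta$, such that for every $n$, every nonnegative concave welfare function $W$, and every $U$ satisfying Assumption 1,*

$$\mathbb E\,\mathrm{POF}(U,S_L)\le\pi\qquad\text{and}\qquad\mathbb E\,W(S_L(U))\ge(\pi-\delta)\,\mathrm{BEST}(U).$$

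*In particular, under every prior, some deterministic constraint attains the ratio $1/2-\delta$.*

*(b) Call a mechanism any map that assigns to each $U$ a lottery over $U$, such that expected total utility does not decrease when $U$ grows. For every $n\ge2$ and $\delta>0$, there are a nonnegative linear $W$ and a prior under which no mechanism attains a ratio above $1/2+\delta$. For the same $W$, there is a $U$ on which every lottery with expected price at most $\pi$ has expected welfare at most $(\pi+\delta)\,\mathrm{BEST}(U)$.*

Part (b) covers menus, reports, and demonstrations of feasibility. It assumes only that there are no payments and that the organization can conceal options. Its last sentence shows that even a fully informed donor cannot guarantee a better trade-off than the one in part (a).

Randomization serves only to position the rung. If the donor knows $\mathrm{SYSTEM}(U)$, she can use a single rung at $(1-\pi)\,\mathrm{SYSTEM}(U)$ with $\varepsilon<\pi\le1/2$. The price is then at most $\pi$ and the welfare ratio is at least $\pi-\varepsilon$.

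### 4.5. Managerial Summary

For a donor with $\alpha$-fair preferences and $\alpha>1$, minimum shares are the right instrument when there are two groups. They should be set below the ideal shares. With many groups, a list of separate targets should be replaced by the single cap (3), which uses the same reported data.

A donor who is less averse to inequality ($\alpha\le1$) gains nothing in the worst case from a deterministic constraint chosen without information. Randomization, a prior, or knowledge of the efficient total allows her to secure almost half of the optimal welfare.

Two limitations apply. As with outcome constraints, compliance may involve leaving clients unserved, and the price of fairness can remain high. In addition, the ladder relies on the organization responding to a small gain in its total. The cap is more forgiving: if the organization reaches only a fraction $\beta$ of the largest permitted total, the welfare ratio is still at least $\beta\kappa^{-1/r}$.

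## 5. Illustrations in Health Delivery and Vaccine Allocation

We evaluate the results in the two settings of Breugem and Van Wassenhove (2022). The numbers are worst-case guarantees, not estimates from field data.

**Health delivery.** Suppose that a donor would ideally see 30% young clients, so $\omega=(0.3,0.7)$, and that $\alpha=2$. Requiring at least 30% young clients guarantees no more than 30% of the attainable welfare. Indeed, on $U=\{u\ge0:u_1+\varepsilon u_2\le1\}$, this target limits the total, and hence welfare, to $1/0.3$. Meanwhile $\mathrm{BEST}(U)\to1/0.09$ as $\varepsilon\to0$.

The optimal constraint (3) requires the share of young clients to lie between 9% and 65%. It guarantees 65% of the attainable welfare.

**Vaccine allocation.** With a fixed supply and a constant benefit per dose in each age group, $U$ is defined by one linear budget. Theorem 4(a) therefore applies when these benefits are unknown to the party setting the targets. Table 1 compares the instruments for nine age groups.

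**Table 1.** Guaranteed Percentage of Optimal Welfare for $n=9$ and Arbitrary Priorities

| Instrument | $\alpha=1.5$ | $\alpha=2$ | $\alpha=3$ | $\alpha=5$ |
|---|---|---|---|---|
| Best outcome constraints, at most | 1.6 | 12.5 | 35.4 | 59.5 |
| Cap (3), at least | 25.0 | 50.0 | 70.7 | 84.0 |

## 6. Conclusion

We determined how an uninformed donor should constrain an organization that maximizes total utility. Among deterministic constraints, one inequality is worst-case optimal for every continuous, nondecreasing welfare function. It loses at most a factor of two for deprivation costs, where separate minimum shares can lose a factor of order $n$. For nonnegative concave welfare on convex utility sets, randomization yields the best possible common ratio of one half, up to an arbitrarily small error.

Several questions remain. We have not determined the exact guarantee of arbitrary random constraints for a fixed $\alpha$. It would also be useful to treat several organizations serving one population, and organizations whose objective the donor knows only approximately.

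## Appendix. Mathematical Proofs

Throughout, $[0,b]=\{u:0\le u\le b\}$.

### A.1. Proof of Theorem 1

The function $\Psi$ is nondecreasing. It is continuous because $W$ is continuous and $\Delta$ is compact. Hence $A_\ell$ is closed. It contains $0$ because $\Psi(0)=W(0)$ and $\ell(w)\le w$.

*Containment.* Let $A$ guarantee $\ell$, and let $a\in A\setminus\{0\}$. For $0<\varepsilon<1$, define

$$U_\varepsilon=\operatorname{conv}\big([0,a]\cup\{u\ge0:V(u)\le(1-\varepsilon)V(a)\}\big).$$

Both sets in the union are preserved when coordinates are multiplied by factors in $[0,1]$, so $U_\varepsilon$ is monotone. It therefore satisfies Assumption 1. The point $a$ is the unique maximizer of $V$ on $U_\varepsilon$, and so $S_A(U_\varepsilon)=a$. The guarantee gives

$$W(a)\ge\ell(\mathrm{BEST}(U_\varepsilon))\ge\ell\big(\Psi((1-\varepsilon)V(a))\big).$$

Letting $\varepsilon\to0$ shows that $a\in A_\ell$. The comparison of prices follows from $A\subseteq A_\ell$.

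*(i) implies (ii).* Let $A$ guarantee $\ell$, and let $a^\varepsilon=S_A([0,b+\varepsilon\mathbf 1])$. Then $a^\varepsilon\in A_\ell$ and $W(a^\varepsilon)\ge\ell(W(b))$. Any limit point as $\varepsilon\to0$ satisfies (ii).

*(ii) implies (iii).* Let $b$ maximize $W$ on $U$, and take $u$ from (ii). Because $\Psi(0)\le W(b)\le\Psi(V(b))$, there is a $v\in[0,V(b)]$ with $\Psi(v)=W(b)$.

We claim that $U\cap A_\ell$ contains a point with total at least $v$. If $V(u)\ge v$, take $u$. Otherwise, the segment from $u$ to $b$ contains a point $u'$ with $V(u')=v$. This point lies in $U$ by monotonicity. It lies in $A_\ell$ because $W(u')\ge W(u)\ge\ell(\Psi(v))$.

Thus the organization's choice $a$ has $V(a)\ge v$, and

$$W(a)\ge\ell(\Psi(V(a)))\ge\ell(\Psi(v))=\ell(\mathrm{BEST}(U)).$$

That (iii) implies (i) is immediate. ∎

### A.2. Proof of Theorem 2

The function $\Phi$ is nonincreasing and continuous as a map into $[0,\infty]$. Hence (2) is closed, and it contains $0$.

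Let $b$ minimize $D$ on $U$. Because $\Phi(0)\ge D(b)\ge\Phi(V(b))$, there is a $v\le V(b)$ with $\Phi(v)=D(b)$. Choose $e\ge0$ with $V(e)=v$ and $D(e)=\Phi(v)$. This point need not be feasible. Let $m$ be the componentwise minimum of $b$ and $e$. Then

$$D(m)=\sum_i\max\{\varphi_i(b_i),\varphi_i(e_i)\}\le D(b)+D(e)=2\Phi(v).$$

Because $V(m)\le v\le V(b)$, some $u$ with $m\le u\le b$ has $V(u)=v$. It lies in $U$ and satisfies (2). The organization's choice $a$ therefore has $V(a)\ge v$, and

$$D(a)\le2\Phi(V(a))\le2\Phi(v)=2D(b).\qquad∎$$

### A.3. Proof of Theorem 3

For $\ell(w)=cw$ with $0<c\le1$, we have $A_\ell=\{W\ge cV\}$. Condition (ii) of Theorem 1 is trivial if $W(b)=0$. By homogeneity, it suffices to check it when $W(b)=1$, in which case $V(b)\ge1$.

For such $b$, the condition is equivalent to the existence of $s\in\Delta$ with $s\le b$ and $W(s)\ge c$. Such an $s$ clearly satisfies (ii). Conversely, given $u$ from (ii), take $s=u/V(u)$ if $V(u)\ge1$. Otherwise, raise $u$ toward $b$ until its total is one. The largest guaranteed ratio is therefore

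$$c^*=\inf_{b:\,W(b)=1}\ \max\{W(s):s\in\Delta,\ s\le b\},\tag{A.1}$$

and $\{W\ge c^*V\}$ guarantees it. The argument also shows that this constraint permits a feasible total of at least $\mathrm{BEST}(U)$, which proves the last remark of Section 4.5.

Number the players so that $\omega_1=\mu$.

**Part (a).** Write $D=D_\alpha$ and $M_0=(1-\mu^{\alpha/r})/(1-\mu)$. Then $M_0>1$ and $\kappa=1+(1-\mu)M_0^{-r}<2$.

Let $D(b)=1$. Choose $M\ge1$ such that $s_i=\min\{b_i,M\omega_i\}$ defines a point of $\Delta$. We show that $D(s)\le\kappa$. If $M=1$, then $s=\omega$ and $D(s)=1$. If $M>1$, at least one player has $s_i<M\omega_i$, and therefore

$$D(s)\le D(b)+(1-\mu)M^{-r}.$$

This is at most $\kappa$ if $M\ge M_0$.

It remains to treat $1<M<M_0$. Put $t_i=M-s_i/\omega_i\ge0$. Then $\sum_i\omega_it_i=M-1$, so $t_i\le\bar t:=(M-1)/\mu$. Furthermore,

$$M-\bar t=\frac{1-(1-\mu)M}{\mu}>\mu^{1/r}.$$

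Bounding the convex function $t\mapsto(M-t)^{-r}$ by its chord on $[0,\bar t]$ gives

$$D(s)=\sum_i\omega_i(M-t_i)^{-r}\le(1-\mu)M^{-r}+\mu\Big(\frac{1-(1-\mu)M}{\mu}\Big)^{-r}.$$

The right side is convex in $M$. It equals $1$ at $M=1$ and $\kappa$ at $M=M_0$. Hence $D(s)\le\kappa$, and $c^*\ge\kappa^{-1/r}$.

For the reverse inequality, Jensen's inequality applied to players $2,\dots,n$ gives

$$D(u)\ge\mu^\alpha u_1^{-r}+(1-\mu)^\alpha(V(u)-u_1)^{-r},\tag{A.2}$$

with equality if $u_2,\dots,u_n$ are proportional to their priorities. Let $b_i\to\infty$ for $i\ge2$, and choose $b_1$ so that $D(b)=1$. Then $b_1\to\mu^{\alpha/r}<\mu$. On $\Delta$, the right side of (A.2) decreases in $u_1\in(0,\mu]$ and equals $\kappa$ at $u_1=\mu^{\alpha/r}$. Thus every $s\in\Delta$ with $s\le b$ has $D(s)\ge\kappa-o(1)$, and $c^*\le\kappa^{-1/r}$.

**Part (b).** Let $b_1\to0$, and increase the other coordinates to keep $W_1(b)=1$. The maximum in (A.1) tends to zero.

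**Part (c).** The concave function $W_\alpha$ attains its minimum over $\Delta$ at a vertex, and this minimum is $\mu^{\alpha/(1-\alpha)}$. Without a restriction, the organization's choice $a$ therefore satisfies

$$W(a)\ge\mu^{\alpha/(1-\alpha)}\,\mathrm{SYSTEM}(U)\ge\mu^{\alpha/(1-\alpha)}\,\mathrm{BEST}(U).$$

Taking $b$ in (A.1) to be a multiple of the first unit vector shows that no larger ratio is possible. ∎

### A.4. Proof of Theorem 4

**Parts (a) and (b).** Put $\beta_i=\omega_i^{\alpha/r}\le\omega_i$. For $i<n$ and $0<\varepsilon<1$, define

$$U_i=\Big\{u\ge0:\ \frac{u_i}{\beta_i}+\varepsilon u_n+2\varepsilon\sum_{l\ne i,n}u_l\le1\Big\}.$$

Because $\omega_i^\alpha\beta_i^{-r}=1$, we have $\mathrm{BEST}(U_i)\to1$ as $\varepsilon\to0$.

Fix $f$ and let $a=S_{O_f}(U_i)$. The organization chooses the permitted shares with the lowest cost per unit of total utility. Player $n$ is strictly the cheapest, so $a_l=f_lV(a)$ for all $l<n$. If one of these $f_l$ is zero, then $W(a)=0$ for every $i$.

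Otherwise, put $x_l=\omega_l^\alpha f_l^{-r}$ and $p_i=x_i/\sum_{l<n}x_l$. From $f_iV(a)\le\beta_i$ we obtain $V(a)^{-r}\ge1/x_i$. Hence

$$D_\alpha(a)\ge V(a)^{-r}\sum_{l<n}x_l\ge\frac1{p_i},\qquad\text{that is,}\qquad W(a)\le p_i^{1/r}.$$

The numbers $p_1,\dots,p_{n-1}$ sum to one. One of them is at most $1/(n-1)$, and letting $\varepsilon\to0$ gives the upper bound in (a).

The average of the numbers $p_i^{1/r}$ is at most $(n-1)^{-1/r}$ if $r\ge1$, by concavity. It is at most $1/(n-1)$ if $r\le1$. The uniform prior on $U_1,\dots,U_{n-1}$, with $\varepsilon$ small, proves (b).

For the lower bound in (a), let $f=\beta$. Rescale $U$ so that its welfare maximizer $b$ has $D_\alpha(b)=1$. Each term of $D_\alpha(b)$ is at most one, so $b\ge\beta$. Because $V(\beta)\le1\le V(b)$, some $s\in\Delta$ satisfies $\beta\le s\le b$. This point is feasible and permitted. Hence the organization's choice has $V(a)\ge1$, which implies $a\ge\beta$ and $D_\alpha(a)\le n$.

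**Part (c).** It suffices to consider large $n$, because $C_\alpha$ can absorb the remaining cases. Order the players so that $f_1\ge\dots\ge f_n$. Let $I$ consist of the first $m=\lceil n^{1/\alpha}\rceil$ players, $J$ of the last $\lceil n/4\rceil$, and $E$ of the rest. Assume that $n\ge8$ and $|E|>n/4$. Define

$$U=\Big\{u\in[0,1]^n:\ \sum_{i\in I}u_i+\frac1n\sum_{i\in J}u_i\le1,\quad V(u)+\sum_{i\in J}u_i\le\frac n4\Big\}.$$

Every unit vector belongs to $U$, so all $\bar u_i$ equal one. Let $a=S_{O_f}(U)$ and $v=V(a)>0$.

Suppose that $a_l>f_lv$ for some $l\in J$. Then $vf$ satisfies the first inequality strictly. In particular $vf_1<1$, so all coordinates of $vf$ are below one. Because $v\le n/4<|E|$, we can raise the coordinates in $E$ until the total is $v$ while keeping them below one. The resulting point is in $O_f$ and satisfies all upper bounds defining $U$ strictly. Scaling it up contradicts the optimality of $a$.

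Consequently $a_l=f_lv\le f_mv\le1/m$ for all $l\in J$, and

$$D_\alpha(a)\ge n^{-\alpha}(n/4)m^r.$$

Now let $b$ equal $1/(2m)$ on $I$ and $1/8$ elsewhere. Then $b\in U$. Using $m\le2n^{1/\alpha}$, we find

$$D_\alpha(b)\le n^{-\alpha}(2^rm^\alpha+8^rn)\le n^{1-\alpha}(2^{r+\alpha}+8^r).$$

Thus $W(a)/W(b)\le C_\alpha/m\le C_\alpha n^{-1/\alpha}$. ∎

### A.5. Proof of Theorem 5

Write $D=D_\alpha$ and $k=1/r$. For $\xi\in(0,1)$ and $\rho\in[0,1]$, define

$$K(\xi,\rho)=\min\Big\{\Big(\frac\xi\rho\Big)^k,\ \Big(\frac{1-\xi}{1-\rho}\Big)^k\Big\},$$

where division by zero gives $+\infty$. The first term is the smaller one when $\xi<\rho$.

**Part (a).** The random cap is $\{W\ge\xi^kV\}$. Rescale $U$ so that its welfare maximizer $b$ has $D(b)=1$, and put $\rho=V(b)^{-r}\in(0,1]$. We show that the organization's choice satisfies $W(a)\ge K(\xi,\rho)$.

If $\xi\le\rho$, then $b$ is permitted, and $W(a)\ge\xi^kV(b)=(\xi/\rho)^k$.

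Let $\xi>\rho$. For $M>0$, define $u(M)\in U$ by $u_i(M)=\min\{b_i,M\omega_i\}$. Let $p(M)$ be the total priority of the players with $M\omega_i<b_i$. Except at finitely many points,

$$\frac{d}{dM}\big[D(u(M))-V(u(M))^{-r}\big]=r\,p(M)\big[V(u(M))^{-r-1}-M^{-r-1}\big]\ge0,$$

because $V(u(M))\le M$. For large $M$ we have $u(M)=b$. It follows that

$$D(u(M))\le1-\rho+V(u(M))^{-r}\qquad\text{for all }M>0.$$

Put $y=\xi(1-\rho)/(1-\xi)$. Because $y>\rho$, we can choose $M$ with $V(u(M))^{-r}=y$. Then $D(u(M))\le1-\rho+y=y/\xi$, so $u(M)$ is permitted. Hence $W(a)\ge\xi^ky^{-k}=K(\xi,\rho)$.

Integration gives

$$\int_0^1K(\xi,\rho)\,d\xi=\frac{\rho}{k+1}+\frac{1-\rho}{k+1}=1-\frac1\alpha.$$

The statement about priors follows by averaging if $\alpha\le2$, and from Theorem 3(a) if $\alpha\ge2$.

**Part (b).** We first construct a distribution $\nu$ on $[0,1]$ with $\int K(\xi,\rho)\,d\nu(\rho)\le c_\alpha$ for every $\xi$.

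If $k\le1$, put mass $1/2$ on each endpoint. By concavity, the integral is $((1-\xi)^k+\xi^k)/2\le2^{-k}$.

If $k>1$, put mass $1/(k+1)$ on each endpoint and spread the remaining mass uniformly. Direct integration gives

$$(k-1)\int_0^1K(\xi,\rho)\,d\rho=\big[(1-\xi)-(1-\xi)^k\big]+\big[\xi-\xi^k\big].$$

Hence $\int K\,d\nu=1/(k+1)$.

Next, move the endpoint masses to $\eta$ and $1-\eta$. This multiplies their contribution by at most $(1-\eta)^{-k}$. Replace the uniform part by equal masses at the midpoints of $N$ equal intervals. This changes the integral by at most $2/N$, because $K(\xi,\cdot)$ is unimodal with values in $[0,1]$. We obtain a finitely supported $\nu'$ on $(0,1)$ with

$$\int K(\xi,\rho)\,d\nu'(\rho)\le c_\alpha+\delta/2\qquad\text{for every }\xi.$$

Let $\omega_1=\mu$. Our prior draws $\rho$ from $\nu'$ and uses the set

$$U_\rho=\{u\ge0:\ u_1\le\beta_\rho,\ \ u_1+V(u)\le\rho^{-k}\},\qquad\beta_\rho=\mu^{\alpha k}(1-\rho)^{-k}.$$

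For small $\mu$, give $\beta_\rho$ to player 1 and divide $\rho^{-k}-2\beta_\rho$ among the others in proportion to their priorities. The equality case of (A.2) shows that

$$\mathrm{BEST}(U_\rho)\ge\big[1-\rho+(\rho^{-k}-2\beta_\rho)^{-r}\big]^{-k}.$$

The right side tends to one as $\mu\to0$, uniformly over the support of $\nu'$.

Let $A\ne\{0\}$ be a share constraint, and let $p=\min\{s_1:s\in A\cap\Delta\}$. The largest total achievable in $U_\rho$ with shares $s$ is $\min\{\beta_\rho/s_1,\ \rho^{-k}/(1+s_1)\}$. This is strictly decreasing in $s_1$. The organization's choice $a$ therefore gives player 1 the share $p$. If $p=0$, then $W(a)=0$.

Otherwise, put $x=\mu^\alpha p^{-r}$ and $\xi=1/(1+x)$. Neither number depends on $\rho$. We have $V(a)^{-r}\ge\max\{(1-\rho)/x,\ \rho\}$, so (A.2) yields

$$D(a)\ge(1-\mu)^\alpha(1+x)V(a)^{-r}\ge(1-\mu)^\alpha\max\Big\{\frac{1-\rho}{1-\xi},\ \frac\rho\xi\Big\}.$$

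Thus $W(a)\le(1-\mu)^{-\alpha k}K(\xi,\rho)$. Averaging over $\nu'$ and taking $\mu$ small completes the proof. ∎

### A.6. Proof of Theorem 6

**Part (a).** The ladder is closed because each of its pieces is closed and the rungs accumulate only at zero.

Write $T=\mathrm{SYSTEM}(U)$, $B=\mathrm{BEST}(U)$, and $h=\ln(1/q)$. Let $g$ be the largest rung not exceeding $T$, and put $t=g/T$. Then $t$ has density $1/(ht)$ on $(q,1]$, whatever the value of $T$. In particular, $\mathbb E\,t=(1-q)/h=1-\pi$.

An efficient allocation scaled down to total $g$ is permitted. The organization's choice $a$ therefore has $V(a)\ge g$, which proves the bound on the price. Because $(1+\varepsilon)q<1$, the point $a$ lies in the piece of (4) belonging to $g$. Hence $t':=V(a)/T$ lies in $[t,t+\varepsilon]$.

For $y\in[0,1]$, define

$$F(y)=\max\{W(u):u\in U,\ V(u)=yT\}.$$

This function is nonnegative and concave, and its maximum is $B$.

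*Step 1: if $t<1-\varepsilon$, then $W(a)=F(t')$.* Otherwise, some $u\in U$ has $V(u)=V(a)$ and $W(u)>W(a)$. The upper inequality in (4) is then strict at $u$. Because $V(u)<T$, moving $u$ slightly toward an efficient allocation increases its total. The new point is feasible by convexity and permitted by continuity. This contradicts the optimality of $a$.

When $t<1-\varepsilon$, concavity and $F(1)\ge0$ also give $F(t')\ge F(t)(1-t')/(1-t)$. For every $t$, we conclude that

$$W(a)\ge F(t)-B\min\Big\{1,\frac{\varepsilon}{1-t}\Big\}.$$

By dominated convergence, the expectation of the minimum is at most $\delta$ when $\varepsilon$ is small. The required size of $\varepsilon$ depends only on $q$ and $\delta$.

*Step 2: $\mathbb E\,F(t)\ge\pi B$.* Let $F(y^*)=B$. If $y^*\le q$, concavity gives $F(t)\ge(1-t)B$ on $(q,1]$, and the claim follows.

Otherwise, $F$ lies above the line segments joining $(y^*,B)$ to $(0,0)$ and to $(1,0)$. Hence $\mathbb E\,F(t)\ge B\,G(y^*)/h$, where

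$$G(y)=\int_q^y\frac{dt}{y}+\int_y^1\frac{1-t}{(1-y)t}\,dt.$$

The function $G$ extends continuously to $[q,1]$. Its endpoint values satisfy

$$G(q)=\frac{h\pi}{1-q}\ge h\pi,\qquad G(1)=h(1-\pi)\ge h\pi,$$

where the second inequality uses $\pi\le1/2$. Differentiating and substituting $t=y+(1-y)z$, we obtain

$$y^2G'(y)=q-y+\frac{y^2}{(1-y)^2}\int_y^1\frac{1-t}{t}\,dt=q-\int_0^1\frac{yz}{z+y(1-z)}\,dz.$$

The right side decreases in $y$. Thus $G'$ can change sign only from positive to negative, and $G$ attains its minimum at an endpoint. This proves Step 2. The statement about priors follows by taking $\pi=1/2$ and averaging.

For the single rung discussed after the theorem, Step 1 applies with $t=1-\pi$. Concavity gives $F(t')\ge\min\{t',1-t'\}B\ge(\pi-\varepsilon)B$.

**Part (b).** Write $u_{-1}=\sum_{i\ge2}u_i$. For $H>1$, let $W(u)=H^2u_1+u_{-1}$ and define

$$U'=\{u\ge0:H^3u_1+u_{-1}\le1\}\ \subseteq\ U=\{u\ge0:Hu_1+u_{-1}\le1\}.$$

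Then $\mathrm{BEST}(U')=1$, $\mathrm{BEST}(U)=H$, and $\mathrm{SYSTEM}(U)=1$. On $U'$ we have $W\le V+1/H$. On $U$ we have

$$\frac{W(u)}H\le1-u_{-1}+\frac1H\le1-V(u)+\frac2H.\tag{A.3}$$

Taking expectations in (A.3) proves the last claim of (b) when $H\ge2/\delta$.

Finally, let a mechanism produce the expected totals $v'$ on $U'$ and $v$ on $U$. By definition, $v'\le v$. Give $U'$ probability $H/(H+1)$ and $U$ probability $1/(H+1)$. The ratio of expected welfare to expected optimal welfare is then at most

$$\frac12\Big(v'+\frac1H\Big)+\frac12\Big(1-v+\frac2H\Big)\le\frac12+\frac3{2H}.$$

This is at most $1/2+\delta$ when $H\ge2/\delta$. ∎
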